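\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\jj}{\mathrm j}
\newcommand{\Reg}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Rates for Cartesian Derivative Sampling in Non-Separable Bandlimited Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which sampling rates along the individual axes allow stable recovery of a multidimensional bandlimited signal from mixed derivatives on an irregular Cartesian grid. For spectra that are finite unions of axis-parallel boxes, and by exhaustion for convex bodies, we characterize the closure of the set of admissible rates through the linear independence of tensor products of finite-dimensional subspaces. Every point of this rate region is approached by periodic multichannel schemes, either with suitable derivative orders and arbitrary distinct shifts, or with function values at suitable shifts. In the plane, we compute the region in three cases. For stacks of rows with monotone endpoints, it is given by Horn's inequalities for the eigenvalues of a sum of Hermitian matrices. For every parallelogram, Landau's bound and two chord-length bounds describe it completely, although they fail to do so for a convex hexagon. For $n\ge4$ equal squares with disjoint projections, its boundary contains an infinite staircase. In particular, we exhibit a principal shift-invariant space whose optimal rate jumps at ratios of Fibonacci numbers.
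\end{abstract}

\begin{IEEEkeywords}
Cartesian grids, derivative sampling, Horn inequalities, Landau density, multichannel sampling, shift-invariant spaces.
\end{IEEEkeywords}

\section{Introduction}
One of the basic tasks of sampling theory is to find the lowest rate at which a class of signals can be acquired stably. For signals with spectrum in a bounded set $\Omega\subset\R^d$, Landau \cite{Landau} showed that the sampling density must be at least $|\Omega|$. This bound is sharp when the samples may be placed freely. It is approached by multicoset patterns \cite{VB} and quasicrystals \cite{MM}, and Kozma and Nitzan \cite{KN} attained it for finite unions of axis-parallel boxes.

Multichannel acquisition goes back to Papoulis \cite{Papoulis}, and Garc\'ia and P\'erez-Villal\'on \cite{GP} developed it in multivariate shift-invariant spaces. For derivative measurements, Gr\"ochenig, Romero, and St\"ockler \cite{GRS} proved sharp density theorems in one variable, and Adcock, Gataric, and Hansen \cite{AGH} gave sufficient gap conditions in several variables. Restricted sampling geometries have also been studied, including lattices for parallelogram spectra \cite{LV}, Manhattan grids \cite{PN}, and rotated product sets for the bivariate Gaussian \cite{RUZ}.

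Our starting point is the recent work of Ghosh, Mulleti, and Seelamantula \cite{GMS}. They allow the generator to be non-separable, but their measurements are chosen one axis at a time. In their periodic model, the $i$-th axis carries $K_i$ shifts and $M_i$ derivative orders per period $P_i$. Their irregular model is a Cartesian grid $X\times Y$ with a box of mixed derivatives. They record the necessary count $\prod_iK_iM_i\ge\prod_iP_i$, test a given periodic scheme through its polyphase matrix, and prove a sufficient gap condition for irregular grids. Both of their non-separable periodic examples use twice the necessary count.

We ask what this axis-by-axis architecture costs: \emph{which vectors of per-axis rates can be achieved by some stable Cartesian grid?} For a product spectrum the axes decouple. In general they interact. For instance, if $g_1+g_2$ vanishes on $X$ and $h_1+h_2$ vanishes on $Y$, then
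$$g_1(x)h_1(y)-g_2(x)h_2(y)$$
vanishes on $X\times Y$. A count of samples does not detect such cancellations.

We treat the question for bandlimited spaces, with rates understood up to an arbitrarily small excess. Our contributions are the following: (i) a necessary and sufficient condition on the rates, in any dimension, for finite unions of axis-parallel boxes and for convex bodies; (ii) a proof that, for these spectra, irregular grids, periodic derivative schemes with arbitrary distinct shifts, and periodic point sampling have the same rate region; (iii) a description of the region by Horn's inequalities for planar stacks of rows with monotone endpoints; and (iv) closed formulas for all parallelograms and for $n\ge4$ equal squares with disjoint projections. We are not aware of earlier determinations of these regions.

The finite-dimensional condition that arises is a block version of the correctability of erasure patterns in tensor codes \cite{Gopalan,BDGGL}. The closest antecedent of our construction is the work of Brakensiek, Chen, Dhar, and Zhang \cite{BCDZ}. They replace the generic factors of a tensor code by explicit ones using the subspace designs of Guruswami and Kopparty \cite{GK}. Our replacement argument follows the same principle. It requires a different zero estimate, because our subspace constraints are attached to frequency bands instead of evaluation points, and the proof of that estimate is in the tradition of Shidlovskii's lemma \cite{Shid}. The link between Horn's inequalities and subspace inequalities is due to Klyachko \cite{Klyachko}; see also \cite{KT,DW,Belkale}. We use as external results Fulton's theorem on majorized Hermitian matrices \cite{Fulton}, the existence of balanced inner products \cite{King,Hu}, and the classification of scalar sums of projections \cite{KRS,KRS2}.

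The model is set up in Section II. Section III proves the general characterization, Section IV computes planar rate regions and gives examples, and Section V lists what remains open.

\section{Preliminaries and Sampling Model}

\subsection{Notation and signal spaces}
We use $\widehat f(\bm\omega)=\int f(\mathbf t)e^{-2\pi\jj\bm\omega\cdot\mathbf t}\,d\mathbf t$ and $\sinc t=\sin(\pi t)/(\pi t)$. Lebesgue measure is denoted by $|\cdot|$, and $\mathbf 1=(1,\ldots,1)$. All vector spaces are complex. A family of subspaces is \emph{independent} if its sum is direct.

For a bounded set $\Omega\subset\R^d$, let
$$PW(\Omega)=\{f\in L^2(\R^d):\widehat f=0\text{ a.e. outside }\Omega\}.$$
This is a finitely generated shift-invariant space. If the integer translates of $\Omega$ tile $\R^d$, it is the principal space $V_d(\phi)$ with orthonormal generator $\phi$ given by $\widehat\phi=\chi_\Omega$.

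\subsection{Cartesian grids and their rates}
A \emph{Cartesian grid} consists of separated sets $X_i\subset\R$ and finite nonempty sets $\mathcal O_i\subset\mathbb N_0$ of derivative orders, $1\le i\le d$. It is \emph{stable} for $\Omega$ if, for some $c>0$,
\begin{equation}\label{eq:stable}
\sum_{\mathbf x\in\prod X_i}\ \sum_{\bm\alpha\in\prod\mathcal O_i}|\mathcal D^{\bm\alpha}f(\mathbf x)|^2\ge c\|f\|^2,\quad f\in PW(\Omega).
\end{equation}
The corresponding upper bound always holds, by the Plancherel--P\'olya and Bernstein inequalities. The \emph{rate} along the $i$-th axis is $\#\mathcal O_i\cdot D^-(X_i)$, where
$$D^-(X)=\liminf_{r\to\infty}\inf_{t\in\R}\frac{\#(X\cap[t,t+r])}{r}.$$

A \emph{periodic grid} has $X_i=\{\tau_{i,1},\ldots,\tau_{i,K_i}\}+P_i\Z$, with shifts distinct modulo $P_i$, and $\mathcal O_i=\{0,\ldots,M_i-1\}$. Its rates are $K_iM_i/P_i$.

The \emph{rate region} $\Reg(\Omega)$ is the set of $\mathbf a\in(0,\infty)^d$ such that, for every $\eps>0$, some stable Cartesian grid has rates at most $a_i+\eps$. It is closed in $(0,\infty)^d$ and is preserved when a coordinate is increased. It shrinks as $\Omega$ grows, and it is unchanged by translations of $\Omega$ and reflections of the axes. Dilating the $i$-th frequency axis dilates $a_i$ by the same factor.

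\subsection{Box spectra and configurations}
For each $i$, let $I_{i,1},\ldots,I_{i,J_i}$ be disjoint nonempty bounded intervals of the form $[u,v)$. A \emph{box spectrum} is a set
$$\Omega=\bigcup_{\mathbf n\in D}I_{1,n_1}\times\cdots\times I_{d,n_d},$$
where $D$ is a nonempty set of multi-indices. Unused intervals are discarded. Up to a null set, every finite union of nondegenerate axis-parallel boxes has this form.

A \emph{configuration of rate $\mathbf a$} for $\Omega$ consists of finite-dimensional spaces $U_i\ne0$ and subspaces $U_{i,n}\subset U_i$ such that
\begin{equation}\label{eq:config}
a_i\dim U_{i,n}\ge|I_{i,n}|\dim U_i\quad\text{for all }i,n,
\end{equation}
and the subspaces $U_{1,n_1}\otimes\cdots\otimes U_{d,n_d}$, $\mathbf n\in D$, are independent.

Convex bodies, that is, compact convex sets with nonempty interior, reduce to box spectra.

\begin{lem}\label{lem:exhaust}
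Let $\Omega$ be a convex body. Let $\Omega^N\subset\Omega$ be box spectra such that each compact subset of the interior of $\Omega$ lies in $\Omega^N$ for all large $N$. Then $\Reg(\Omega)=\bigcap_N\Reg(\Omega^N)$.
\end{lem}
\begin{proof}
One inclusion is monotonicity. For the other, assume that $0$ is an interior point and let $0<\theta<1$. For large $N$ we have $\theta\Omega\subset\Omega^N$, so $\Reg(\Omega^N)\subset\theta\Reg(\Omega)$. Let $\theta\to1$.
\end{proof}

\section{The Rate Region via Polyphase Analysis}
In this section $\Omega$ is a box spectrum. We first extract a configuration from an arbitrary stable grid. We then turn an arbitrary configuration into a periodic grid, one axis at a time.

\subsection{From Irregular Grids to Configurations}
\begin{lem}\label{lem:nec}
If $\mathbf a\in\Reg(\Omega)$, then $\Omega$ has a configuration of rate $\mathbf a+\eps\mathbf 1$ for every $\eps>0$.
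\end{lem}
\begin{proof}
Fix $0<\theta<1$ and a grid that satisfies \eqref{eq:stable} with rates less than $a_i+\theta$. There are arbitrarily long intervals $Q_i$ with
$$\#\mathcal O_i\cdot\#(X_i\cap Q_i)\le(a_i+\theta)|Q_i|.$$
For each $(i,n)$ put $\beta=(1-\theta)|I_{i,n}|$. Choose a Schwartz function $g$ with spectrum in $I_{i,n}$ and $\sum_k|\widehat g(\omega+k\beta)|^2=1/\beta$. The translates $g(\cdot-t)$, $t\in\beta^{-1}\Z$, are orthonormal. For $\ell\ge1$, let $S_{i,n}$ be spanned by those translates for which $t$ has distance at least $\ell$ from $\R\setminus Q_i$. Then
$$\dim S_{i,n}\ge(1-\theta)|I_{i,n}|(|Q_i|-2\ell)-1.$$

Let $A_i:\bigoplus_nS_{i,n}\to\ell^2(X_i\times\mathcal O_i)$ be the one-dimensional sampling operator. Its norm is bounded independently of $\ell$ and $Q_i$. Let $A_i'$ be obtained by setting the samples outside $Q_i$ to zero. If $t$ has distance $\Delta\ge1$ from $\R\setminus Q_i$, the squared samples of $g(\cdot-t)$ outside $Q_i$ sum to $O(\Delta^{-2})$, because $X_i$ is separated. Summing over $t$ bounds the Hilbert--Schmidt norm of $A_i-A_i'$ by $O(\ell^{-1/2})$, uniformly in $Q_i$. We can therefore fix $\ell$, independently of the $Q_i$, so that
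$$\Big\|\bigotimes_iA_i-\bigotimes_iA_i'\Big\|<\sqrt c.$$

By \eqref{eq:stable}, $\bigotimes_iA_i'$ is injective on the subspace $\bigoplus_{\mathbf n\in D}\bigotimes_iS_{i,n_i}$ of $PW(\Omega)$. Take the $Q_i$ so long that every $S_{i,n}$ is nonzero, and put
$$U_i=\C^{(X_i\cap Q_i)\times\mathcal O_i},\qquad U_{i,n}=A_i'S_{i,n}.$$
Injectivity gives the required independence and shows that $\dim U_{i,n}=\dim S_{i,n}$. As $|Q_i|\to\infty$, the upper limit of $|I_{i,n}|\dim U_i/\dim U_{i,n}$ is at most $(a_i+\theta)/(1-\theta)$. This is less than $a_i+\eps$ for small $\theta$.
\end{proof}

\subsection{A Zero Estimate for Vector-Valued Signals}
We now consider one axis and omit its index. Let $H_1,\ldots,H_J$ be subspaces of a finite-dimensional space $H$. The relevant condition is
\begin{equation}\label{eq:slope}
\sum_{n=1}^J|I_n|\dim(H_n\cap E)\le a\dim E\quad\text{for all }E\subset H,
\end{equation}
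where $E$ ranges over subspaces.

\begin{lem}\label{lem:slope}
Suppose that $U_n\subset U\neq0$ satisfy $a\dim U_n\ge|I_n|\dim U$ and that the subspaces $U_n\otimes H_n$ are independent. Then \eqref{eq:slope} holds.
\end{lem}
\begin{proof}
The subspaces $U_n\otimes(H_n\cap E)$ of $U\otimes E$ are independent. Compare dimensions.
\end{proof}

The next lemma shows that derivative channels can play the role of the $U_n$ whenever \eqref{eq:slope} holds. For shifts $\tau_1,\ldots,\tau_K$ that are distinct modulo $P$, the vector of channel responses at frequency $\lambda$ is
$$\mathbf s(\lambda)=\big[(2\pi\jj\lambda)^me^{2\pi\jj\lambda\tau_k}\big]_{0\le m<M,\,1\le k\le K}\in\C^{KM}.$$

\begin{lem}[\bf Zero estimate]\label{lem:zero}
Assume \eqref{eq:slope}, put $\nu=\sum_n\dim H_n$, and suppose that
$$K(M-\nu)\ge aP.$$
Then, for every $\omega\in\R$, the subspaces $\mathbf s(\lambda)\otimes H_n$, where $1\le n\le J$ and $\lambda\in I_n\cap(\omega+P^{-1}\Z)$, are independent.
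\end{lem}
\begin{proof}
Suppose that $\sum_\lambda\mathbf s(\lambda)\otimes h_\lambda=0$, where $h_\lambda\in H_n$ for $\lambda\in I_n$ and not all $h_\lambda$ vanish. Then
$$F(t)=\sum_\lambda h_\lambda e^{2\pi\jj\lambda t}$$
vanishes to order at least $M$ at each $\tau_k$. Let $E$ be the span of the $h_\lambda$, and let $\rho=\dim E\ge1$. The coordinates of $F$ in a basis of $E$ span a $\rho$-dimensional space $\mathcal G$ of entire functions. Put $z=e^{2\pi\jj t/P}$. We claim that the functions
\begin{equation}\label{eq:family}
z^sF^{(m)},\qquad 0\le s<K\rho,\quad 0\le m\le M,
\end{equation}
are linearly independent.

Otherwise, $\mathcal G$ is annihilated by an operator
$$\mathcal L=\sum_{m=0}^rp_m(z)\frac{d^m}{dt^m},\qquad r\le M,\quad p_r\ne0,$$
whose coefficients are polynomials of degree less than $K\rho$. The function $z$ has nonzero derivative and takes distinct values at the $K$ shifts. Hence $p_r(z(t))$ vanishes to order less than $\rho$ at one of the shifts, say $\tau$. For each $p_m\ne0$, write $p_m(z(t))=c_m(t-\tau)^{o_m}+\cdots$ with $c_m\ne0$. Let $q=\max_m(m-o_m)$, so that $r-\rho<q\le M$. The indicial polynomial
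$$\chi(x)=\sum_{m:\,m-o_m=q}c_m\,x(x-1)\cdots(x-m+1)$$
is nonzero and has degree at most $r$. Each $m$ in the sum is at least $q$, so $\chi$ vanishes at the integers $0\le x<q$.

If $g=(t-\tau)^x+\cdots$ belongs to $\mathcal G$, the coefficient of $(t-\tau)^{x-q}$ in $\mathcal Lg$ is $\chi(x)$, and thus $\chi(x)=0$. The nonzero elements of $\mathcal G$ have exactly $\rho$ distinct vanishing orders at $\tau$, all at least $M\ge q$. Therefore $\chi$ has at least $\max(q,0)+\rho>r$ roots. This contradiction proves the claim.

In the functions \eqref{eq:family}, the band $I_n$ contributes only the frequencies $\lambda+s/P$. There are at most $P|I_n|+K\rho$ of these, and the contributed coefficients lie in $H_n\cap E$. Counting dimensions gives
\begin{align*}
K\rho(M+1)&\le\sum_n(P|I_n|+K\rho)\dim(H_n\cap E)\\
&\le aP\rho+K\rho\nu.
\end{align*}
Hence $K(M+1-\nu)\le aP$, contrary to the hypothesis.
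\end{proof}

\subsection{From Configurations to Periodic Grids}
For a periodic grid, write $\mathbf s(\bm\lambda)=\mathbf s_1(\lambda_1)\otimes\cdots\otimes\mathbf s_d(\lambda_d)$ and
$$Z(\bm\omega)=\{\mathbf k\in\Z^d:\bm\omega+\mathbf k/\mathbf P\in\Omega\},$$
with componentwise division. Let $\Phi(\bm\omega)$ be the matrix with columns $\mathbf s(\bm\omega+\mathbf k/\mathbf P)$, $\mathbf k\in Z(\bm\omega)$. In the principal case, this is the polyphase matrix of \cite{GMS} up to a constant invertible factor.

\begin{lem}\label{lem:poly}
If $\Phi(\bm\omega)$ has independent columns for every $\bm\omega\in\Omega_{\mathbf P}=\prod_i[0,1/P_i)$, then the grid is stable.
\end{lem}
\begin{proof}
By periodization and Parseval's identity, the left side of \eqref{eq:stable} equals
$$|\Omega_{\mathbf P}|\int_{\Omega_{\mathbf P}}\Big\|\Phi(\bm\omega)\big[\widehat f(\bm\omega+\mathbf k/\mathbf P)\big]_{\mathbf k\in Z(\bm\omega)}\Big\|^2d\bm\omega.$$
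The binomial theorem gives
\begin{equation}\label{eq:factor}
\Phi(\bm\omega)=G(\bm\omega)\big[\mathbf s(\mathbf k/\mathbf P)\big]_{\mathbf k\in Z(\bm\omega)},
\end{equation}
where $G$ is continuous on $\R^d$ and triangular with unimodular diagonal. On $\Omega_{\mathbf P}$, the second factor takes finitely many values, each with independent columns. The smallest singular value of $\Phi$ is therefore bounded away from zero.
\end{proof}

These lemmas yield the general characterization.

\begin{thm}[\bf Cartesian rate region]\label{thm:main}
Let $\Omega\subset\R^d$ be a box spectrum and let $\mathbf a\in(0,\infty)^d$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathbf a\in\Reg(\Omega)$.
\item[(ii)] For every $\eps>0$, $\Omega$ has a configuration of rate $\mathbf a+\eps\mathbf 1$.
\item[(iii)] For every $\eps>0$ and all $K_1,\ldots,K_d\in\mathbb N$, there are $M_i,P_i\in\mathbb N$ with $K_iM_i/P_i\le a_i+\eps$ such that the periodic grid is stable for every choice of distinct shifts.
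\item[(iv)] For every $\eps>0$, some stable periodic grid that uses only function values has rates at most $a_i+\eps$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Each of (iii) and (iv) implies (i) by definition, and (i) implies (ii) by Lemma \ref{lem:nec}.

Assume (ii), and take a configuration of rate $\mathbf a'=\mathbf a+\frac\eps2\mathbf 1$. Put $C=(\max_iJ_i)\prod_i\dim U_i$ and
\begin{equation}\label{eq:orders}
M_i=\Big\lceil\frac{a_i'P_i}{K_i}\Big\rceil+C\prod_{p<i}K_pM_p.
\end{equation}
Choosing $P_1,P_2,\ldots,P_d$ large, in this order, gives $K_iM_i/P_i\le a_i+\eps$.

Fix any distinct shifts and any $\bm\omega$. We show by induction on $i$ that the subspaces
\begin{equation}\label{eq:hybrid}
\bigotimes_{p\le i}\mathbf s_p(\lambda_p)\otimes\bigotimes_{p>i}U_{p,n_p}
\end{equation}
are independent, where $\mathbf n\in D$ and $\lambda_p\in I_{p,n_p}\cap(\omega_p+P_p^{-1}\Z)$ for $p\le i$. For $i=0$, this is the definition of a configuration.

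Assume the statement for $i-1$. Let $H$ be the tensor product of all ambient factors except the $i$-th. After reordering the factors, the subspaces at stage $i-1$ with $n_i=n$ have the form $U_{i,n}\otimes Y$ with $Y\subset H$. Since $U_{i,n}\ne0$, these $Y$ are independent. Let $H_n$ be their sum. The subspaces $U_{i,n}\otimes H_n$ are independent, so Lemma \ref{lem:slope} gives \eqref{eq:slope} with $a=a_i'$. Moreover,
$$\sum_n\dim H_n\le J_i\dim H\le C\prod_{p<i}K_pM_p.$$
By \eqref{eq:orders}, Lemma \ref{lem:zero} applies, and the subspaces $\mathbf s_i(\lambda_i)\otimes H_n$ are independent. Splitting each $H_n$ into its summands $Y$ proves the statement for $i$.

For $i=d$, the vectors \eqref{eq:hybrid} are the columns of $\Phi(\bm\omega)$. Lemma \ref{lem:poly} now proves (iii).

Finally, assume (iii) and take $K_i=1$ with zero shifts. As $\theta\to0$,
$$\Big[\Big(\frac{e^{2\pi\jj\lambda\theta}-1}{\theta}\Big)^m\Big]_{0\le m<M_i}\longrightarrow\mathbf s_i(\lambda).$$
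For small $\theta>0$, substituting these vectors preserves the independence of the columns in each of the finitely many constant matrices in \eqref{eq:factor}. They are the images of $[e^{2\pi\jj\lambda k\theta}]_{0\le k<M_i}$ under a matrix that does not depend on $\lambda$. Hence the constant matrices for function values at the shifts $0,\theta,\ldots,(M_i-1)\theta$ also have independent columns. Applying \eqref{eq:factor} and Lemma \ref{lem:poly} to that grid proves (iv).
\end{IEEEproof}

\begin{rem}\label{rem:convex}
Let $\Omega$ be a convex body. By Lemma \ref{lem:exhaust}, $\mathbf a\in\Reg(\Omega)$ if and only if (ii) holds for every box spectrum inside $\Omega$. The equivalence of (i), (iii), and (iv) also persists. Indeed, if $0$ is an interior point and $\theta>1$, there is a box spectrum between $\Omega$ and $\theta\Omega$, and its rate region contains $\theta\Reg(\Omega)$.
\end{rem}

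\begin{rem}
In the plane, write $\mathbf a=(a,b)$. Let $w_1$ and $w_2$ be the largest lengths of a horizontal and a vertical section of $\Omega$. In a configuration, the subspaces $U_{1,n}$ that belong to one row are independent, and likewise for columns. Counting dimensions in $U_1$, $U_2$, and $U_1\otimes U_2$ shows that every $(a,b)\in\Reg(\Omega)$ satisfies
\begin{equation}\label{eq:three}
a\ge w_1,\qquad b\ge w_2,\qquad ab\ge|\Omega|.
\end{equation}
This holds for box spectra and, by exhaustion, for convex bodies. The last inequality is Landau's bound. For principal spaces it is the channel count of \cite{GMS}.
\end{rem}

\section{Explicit Rate Regions in the Plane}
In two dimensions, Lemma \ref{lem:zero} allows us to eliminate one axis. We first state the resulting criterion and then evaluate it for three classes of spectra. Frequencies are denoted by $(\xi,\eta)$.

\subsection{A One-Axis Criterion}
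Write a box spectrum as $\Omega=\bigcup_k\Omega_k\times I_k$, with the disjoint intervals $I_k$ listed in increasing order. The sets $\Omega_k\subset\R$ are its \emph{rows}; empty rows are allowed.

A \emph{$b$-compression} is a linear map $B:V=\bigoplus_kV_k\to W$ between finite-dimensional spaces, with $W\ne0$ and $b\dim V_k\ge|I_k|\dim W$ for all $k$. For $\xi\in\R$ and a subspace $L\subset V$, define
$$V(\xi)=\bigoplus_{k:\,\xi\in\Omega_k}V_k,\qquad\delta_\Omega(L)=\int_\R\dim\big(L\cap V(\xi)\big)\,d\xi.$$

\begin{lem}\label{lem:crit}
If some $b$-compression satisfies
\begin{equation}\label{eq:crit}
\delta_\Omega(L)\le a\dim BL\quad\text{for all subspaces }L\subset V,
\end{equation}
then $(a,b)\in\Reg(\Omega)$. Conversely, if $(a,b)\in\Reg(\Omega)$ and $\eps>0$, then some $(b+\eps)$-compression satisfies \eqref{eq:crit} with $a+\eps$ in place of $a$.
\end{lem}
\begin{proof}
The space $V(\xi)$ is constant on each interval $I_{1,n}$. Denote its image under $B$ by $H_n$.

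Assume \eqref{eq:crit}. Taking $L=\ker B$ shows that $B$ is injective on every $V(\xi)$. Taking $L=B^{-1}E$ then gives \eqref{eq:slope}. Apply Lemma \ref{lem:zero} with $K=1$, $\omega=0$, and $M=\lceil aP\rceil+\nu$. Let $U_{1,n}\subset\C^M$ be the span of the $\mathbf s(\lambda)$ with $\lambda\in I_{1,n}\cap P^{-1}\Z$. Since $H_n\ne0$, its dimension is at least $P|I_{1,n}|-1$. Together with $U_{2,k}=BV_k\subset W$ for the nonempty rows, these subspaces form a configuration of rate $(a+O(1/P),b)$. Apply Theorem \ref{thm:main}.

Conversely, take a configuration of rate $(a+\eps,b+\eps)$. Put $W=U_2$ and $V_k=U_{2,k}$, and let $B$ be the sum of the inclusions. For an empty row, take any sufficiently large $V_k$ and set $B=0$ on it. Independence shows that $B$ is injective on each $V(\xi)$ and that the subspaces $U_{1,n}\otimes H_n$ are independent. Lemma \ref{lem:slope} with $E=BL$ gives the assertion.
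\end{proof}

Any two flags in a finite-dimensional space have a common adapted basis. Thus each $L\subset V$ has a basis $\mathcal B$ such that all the spaces $L\cap V_{\le k}$ and $L\cap V_{\ge k}$ are spanned by subsets of $\mathcal B$. Here $V_{\le k}=\bigoplus_{l\le k}V_l$, and $V_{\ge k}$ is defined similarly. For $e\in\mathcal B$, let $e_-$ and $e_+$ be the first and last indices at which $e$ has a nonzero component.

Call $\Omega$ \emph{column-convex} if every set $\{k:\xi\in\Omega_k\}$ consists of consecutive integers. In that case, $L\cap V(\xi)$ is spanned by those $e\in\mathcal B$ for which $\xi\in\Omega_{e_-}\cap\Omega_{e_+}$. Therefore
\begin{equation}\label{eq:overlap}
\delta_\Omega(L)=\sum_{e\in\mathcal B}|\Omega_{e_-}\cap\Omega_{e_+}|.
\end{equation}

\subsection{Monotone Spectra and Horn's Inequalities}
Let $1\le r\le n$. A triple $(\mathcal J_1,\mathcal J_2,\mathcal J_3)$ of $r$-element subsets of $\{1,\ldots,n\}$ is \emph{intersecting} if, for any three complete flags $F^{(p)}$ in $\C^n$, some $r$-dimensional subspace $L$ satisfies
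\begin{equation}\label{eq:schubert}
\dim(L\cap F^{(p)}_k)\ge\#(\mathcal J_p\cap[1,k])\quad\text{for all }k,p.
\end{equation}

\begin{lem}[\bf Horn inequalities \cite{Fulton}]\label{lem:fulton}
Let $\gamma^{(1)},\gamma^{(2)},\gamma^{(3)}\in\R^n$ be nonincreasing. There are three Hermitian matrices with these eigenvalue lists and with negative semidefinite sum if and only if
$$\sum_{p=1}^3\sum_{k\in\mathcal J_p}\gamma^{(p)}_k\le0$$
for every intersecting triple.
\end{lem}

We also need a standard dilation property of these triples.

\begin{lem}\label{lem:dilate}
Let $(\mathcal J_1,\mathcal J_2,\mathcal J_3)$ be intersecting and let $R\in\mathbb N$. Replace each element $k$ by the block $(k-1)R+1,\ldots,kR$. The resulting triple is intersecting in $\C^{nR}$.
\end{lem}
\begin{proof}
Associate with $\{k_1<\cdots<k_r\}$ the partition $(n-r+s-k_s)_{s=1}^r$. A triple with partitions $\lambda,\mu,\nu$ is intersecting exactly when the product of its Schubert classes is nonzero \cite{FultonSurvey}. Equivalently, the Littlewood--Richardson coefficient $c_{\lambda\mu}^\kappa$ is positive for some $\kappa$ contained in the complement of $\nu$ in the $r\times(n-r)$ rectangle. Positivity is preserved by multiplying $\lambda,\mu,\kappa$ by $R$ and by conjugating them. It is therefore preserved by dilating their diagrams by $R$ in both directions, which is the effect of the block replacement.
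\end{proof}

\begin{thm}[\bf Monotone spectra]\label{thm:horn}
Let $u_1\le\cdots\le u_n$ and $v_1\le\cdots\le v_n$ be real numbers with $u_k<v_k$, and let
$$\Omega=\bigcup_{k=1}^n[u_k,v_k)\times[k-1,k).$$
Let $a>0$ and $b\in\{1,\ldots,n\}$. Then $(a,b)\in\Reg(\Omega)$ if and only if there are Hermitian $n\times n$ matrices $S$ and $T$, with eigenvalues $(u_k)$ and $(v_k)$ respectively, and an orthogonal projection $\Pi$ of rank $b$ such that
$$T\preceq S+a\Pi.$$
\end{thm}
\begin{IEEEproof}
The spectrum is column-convex, and \eqref{eq:overlap} becomes $\delta_\Omega(L)=\sum_{e\in\mathcal B}\max(v_{e_-}-u_{e_+},0)$. Put
$$\deg L=\sum_{e\in\mathcal B}(v_{e_-}-u_{e_+}).$$
This number depends only on the dimensions of the spaces $L\cap V_{\le k}$ and $L\cap V_{\ge k}$. We have $\deg L\le\delta_\Omega(L)=\deg L'$, where $L'\subset L$ is spanned by the basis vectors that give positive terms. Hence \eqref{eq:crit} is equivalent to
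\begin{equation}\label{eq:deg}
\deg L\le a\dim BL\quad\text{for all }L\subset V.
\end{equation}

\emph{Sufficiency.} Choose orthonormal eigenbases of $S$ and $T$. Let $F_k$ be spanned by the eigenvectors of $S$ for $u_1,\ldots,u_k$, and $G_k$ by those of $T$ for $v_k,\ldots,v_n$. Given $\theta>0$, conjugate $T$ by a unitary matrix close to the identity so that these flags are in general position and $T\preceq S+a\Pi+\theta I$. The lines $V_k=F_k\cap G_k$ then satisfy $V_{\le k}=F_k$ and $V_{\ge k}=G_k$. The map $B=\Pi$ onto its range is a $b$-compression.

Let $\Pi_L$ be the orthogonal projection onto $L$. Order $\mathcal B$ by increasing $e_+$ and apply the Gram--Schmidt process. The unit vector obtained from $e$ lies in $F_{e_+}$, so $\tr(S\Pi_L)\le\sum_eu_{e_+}$. In the same way, $\tr(T\Pi_L)\ge\sum_ev_{e_-}$. These are the classical Hersch--Zwahlen estimates, and they give
$$\deg L\le a\tr(\Pi\Pi_L)+n\theta\le a\dim BL+n\theta.$$
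The numbers $\deg L-a\dim BL$ belong to a finite set that does not depend on $\theta$. Thus \eqref{eq:deg} holds for small $\theta$, and Lemma \ref{lem:crit} applies.

\emph{Necessity.} Take a $(b+\eps)$-compression that satisfies \eqref{eq:deg} with $a+\eps$. Passing to subspaces, we may assume that all $V_k$ have the same dimension $R$ and that $B$ has rank at most $(b+\eps)R$. Choose three complete flags in $V\cong\C^{nR}$. The first refines the spaces $V_{\ge k}$, the second refines the spaces $V_{\le k}$, and the third contains $\ker B$.

Let $(\mathcal J_1,\mathcal J_2,\mathcal J_3)$ be an intersecting triple of $r$-element sets. By Lemma \ref{lem:dilate}, some $L$ of dimension $rR$ satisfies \eqref{eq:schubert} for the dilated triple. The conditions for the first two flags give
$$\deg L\ge R\sum_{k\in\mathcal J_1}v_{n+1-k}-R\sum_{k\in\mathcal J_2}u_k.$$
Since $\dim\ker B\ge(n-b-\eps)R$, the condition for the third flag gives
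$$\dim BL\le R\,\#(\mathcal J_3\cap(n-b,n])+\eps R.$$
Insert these bounds into \eqref{eq:deg}, divide by $R$, and let $\eps\to0$. We obtain
\begin{equation}\label{eq:hornlist}
\sum_{k\in\mathcal J_1}v_{n+1-k}-\sum_{k\in\mathcal J_2}u_k\le a\,\#(\mathcal J_3\cap(n-b,n]).
\end{equation}
These are the inequalities of Lemma \ref{lem:fulton} for the eigenvalue lists of $T$, $-S$, and $-a\Pi$.
\end{IEEEproof}

\begin{rem}
The finite list \eqref{eq:hornlist} thus decides whether $(a,b)\in\Reg(\Omega)$. Its trace inequality is Landau's bound. Weyl's inequalities $v_k\le u_k+a$ and $v_k\le u_{k+b}$ are the two section bounds in \eqref{eq:three}. Rational $b\le n$ is covered by subdividing the rows and rescaling, and for $b\ge n$ the only condition is $a\ge w_1$. The rational values of $b$ determine the whole region.
\end{rem}

\subsection{Parallelogram Spectra}
For a planar convex body, let $\Omega[\eta]=\{\xi:(\xi,\eta)\in\Omega\}$, and let $\ell(\xi)$ be the length of the vertical section at $\xi$.

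\begin{lem}\label{lem:convex}
Let $\Omega$ and $\widetilde\Omega$ be planar convex bodies.
\begin{enumerate}
\item[(a)] If $|\Omega[\sigma]\cap\Omega[\tau]|\le|\widetilde\Omega[\sigma]\cap\widetilde\Omega[\tau]|$ for all $\sigma<\tau$, then $\Reg(\widetilde\Omega)\subset\Reg(\Omega)$.
\item[(b)] If $a\ge w_1$ and $\sum_{m\in\Z}\ell(\xi+ma)\le b$ for almost every $\xi$, then $(a,b)\in\Reg(\Omega)$.
\end{enumerate}
\end{lem}
\begin{proof}
For large $N$, let $\Omega^N$ have the intervals $I_k=[k/N,(k+1)/N)$ and the rows $\Omega[k/N]\cap\Omega[(k+1)/N]$, with right endpoints removed. These box spectra are column-convex and satisfy the hypotheses of Lemma \ref{lem:exhaust}.

(a) By convexity, rows $k\le l$ of $\Omega^N$ overlap in length $|\Omega[k/N]\cap\Omega[(l+1)/N]|$. Hence \eqref{eq:overlap} gives $\delta_{\Omega^N}\le\delta_{\widetilde\Omega^N}$. By Lemma \ref{lem:crit}, $\Reg(\widetilde\Omega^N)\subset\Reg(\Omega^N)$.

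(b) Take $V_k=\C$ and $W=\C^{\lfloor bN\rfloor}$. Let $B$ be a Vandermonde matrix with distinct nodes. Each row of $\Omega^N$ contains at most one point of $\xi+a\Z$, so the spaces $V(\xi+ma)$, $m\in\Z$, are independent. For almost every $\xi$, their sum is a coordinate subspace of dimension at most $bN$, on which $B$ is injective. Therefore
$$\sum_m\dim\big(L\cap V(\xi+ma)\big)\le\dim BL.$$
Integration over $0\le\xi<a$ gives \eqref{eq:crit} for $\Omega^N$.
\end{proof}

\begin{thm}[\bf Parallelograms]\label{thm:par}
For every nondegenerate parallelogram $\Omega\subset\R^2$,
$$\Reg(\Omega)=\{(a,b):a\ge w_1,\ b\ge w_2,\ ab\ge|\Omega|\}.$$
\end{thm}
\begin{IEEEproof}
Necessity is \eqref{eq:three}. For sufficiency, translate and reflect so that $\Omega=\Omega(t)$ is spanned at the origin by
$$(tq,q)\quad\text{and}\quad(\pm h+tr,r),$$
where $h,q>0$, $0\le r\le q$, and $t\ge0$. Then $|\Omega|=hq$ and $w_1=h$, independently of $t$. Put
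$$p(t)=\max(tq,\,|{\pm h}+tr|).$$
The function $\ell$ is $|\Omega|$ times the convolution of the uniform probability distributions on the horizontal projections of the two edges. It is thus an average of translates of $(|\Omega|/p(t))\chi_{[0,p(t))}$, and its maximum is $w_2=|\Omega|/p(t)$. Lemma \ref{lem:convex}(b) gives
\begin{equation}\label{eq:corner}
\big(\max(h,p(t)),\ |\Omega|/p(t)\big)\in\Reg(\Omega(t)).
\end{equation}
If $p(t)\le h$, this point is $(w_1,w_2)$ and the proof is complete.

Suppose that $p(t)>h$. It suffices to obtain $(a,|\Omega|/a)$ for $h\le a\le p(t)$. Let $t_0=0$ for the plus sign and $t_0=h/q$ for the minus sign. Then $p\le h$ on $[0,t_0]$ and $p(t_0)=h$. Hence $t>t_0$, and $p(t')=a$ for some $t'\in[t_0,t]$. By \eqref{eq:corner}, $(a,|\Omega|/a)\in\Reg(\Omega(t'))$. In view of Lemma \ref{lem:convex}(a), it remains to show that the overlap of two nonempty sections of $\Omega(s)$, at heights $\sigma<\tau$, is nonincreasing for $s\ge t_0$.

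Increasing $s$ slides the upper section to the right relative to the lower one. This cannot increase their overlap once an endpoint of the upper section is at or to the right of the corresponding endpoint of the lower section. We check that this is the case at $s=t_0$.

For the plus sign, both endpoints are nondecreasing functions of the height. For the minus sign, the edges are $(h,q)$ and $(-h(1-r/q),r)$. The right endpoint increases on $[0,q]$, which settles the case $\tau\le q$. The left endpoint is nonpositive on $[0,q]$, vanishes at $q$, and increases afterwards, which settles the case $\tau>q$.
\end{IEEEproof}

\subsection{Bands with Disjoint Projections}
Let $n\ge4$ and $s_\pm=(n\pm\sqrt{n^2-4n})/2$. Let $\Lambda_n$ consist of $0$, $1$, and all their iterates under
\begin{equation}\label{eq:map}
s\longmapsto1+\frac1{n-1-s}.
\end{equation}
Both orbits increase to $s_-$. The set
$$\Sigma_n=\big(\Lambda_n\cup[s_-,s_+]\cup(n-\Lambda_n)\big)\setminus\{0\}$$
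is therefore compact, and its rational points are dense in it. We use two known results.

\begin{lem}[\bf Sums of projections \cite{KRS,KRS2}]\label{lem:krs}
Let $s>0$. The operator $sI$ is a sum of $n$ orthogonal projections on some nonzero Hilbert space if and only if $s\in\Sigma_n$. For rational $s\in\Sigma_n$, the space can be taken finite-dimensional.
\end{lem}

\begin{lem}[\bf Balanced inner product \cite{King,Hu}]\label{lem:king}
Let $E_1,\ldots,E_n$ be subspaces of a finite-dimensional space $E\ne0$, with $\sum_k\dim E_k=s\dim E$. Suppose that $\sum_k\dim(E_k\cap E')<s\dim E'$ for every proper nonzero subspace $E'$. Then $E$ has an inner product for which the orthogonal projections onto the $E_k$ sum to $sI$.
\end{lem}

\begin{thm}[\bf Infinite staircase]\label{thm:stair}
Let $\Omega$ be a union of $n\ge4$ half-open axis-parallel unit squares whose projections on each axis are pairwise disjoint. Then
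$$\Reg(\Omega)=\bigcup_{s\in\Sigma_n}[s,\infty)\times[n/s,\infty).$$
\end{thm}
\begin{IEEEproof}
Let $s\in\Sigma_n$ be rational, and write $sI=\sum_k\Pi_k$ on a finite-dimensional space $W$. By taking the direct sum over the cyclic permutations of the projections, we may assume that each has rank $(s/n)\dim W$. Let $V_k$ be the range of $\Pi_k$, and let $B:\bigoplus_kV_k\to W$ be the sum of the inclusions. This is an $(n/s)$-compression. For $L\subset\bigoplus_kV_k$ and $E=BL$,
\begin{align*}
\delta_\Omega(L)=\sum_k\dim(L\cap V_k)&\le\sum_k\dim(E\cap BV_k)\\
&\le\sum_k\tr(\Pi_k\Pi_E)=s\dim E.
\end{align*}
Lemma \ref{lem:crit} gives $(s,n/s)\in\Reg(\Omega)$. Since the region is closed, this holds for all $s\in\Sigma_n$.

Conversely, let $(a,b)\in\Reg(\Omega)$. Take a configuration of rate $(a+\eps,b+\eps)$ and put
$$s=\max_{0\ne E\subset U_2}\frac{\sum_k\dim(U_{2,k}\cap E)}{\dim E}.$$
The choice $E=U_2$ and \eqref{eq:config} give $s\ge n/(b+\eps)$. Lemma \ref{lem:slope} gives $s\le a+\eps$. A maximizing subspace $E$ of least dimension satisfies the hypotheses of Lemma \ref{lem:king}, with $E_k=U_{2,k}\cap E$. Hence $s\in\Sigma_n$ by Lemma \ref{lem:krs}. Letting $\eps\to0$ and using compactness, we find a point of $\Sigma_n$ in $[n/b,a]$.
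\end{IEEEproof}

\subsection{Illustrative Examples}
\begin{example}[\textbf{A Fibonacci staircase}]
Consider the real non-separable generator
\begin{multline*}
\phi(x,y)=\frac19\sinc\frac x3\,\sinc\frac y3\,\Big(1+2\cos\frac{2\pi(x+3y)}3\Big)\\
\times\Big(1+2\cos\frac{2\pi(3x+y)}3\Big).
\end{multline*}
We have $\widehat\phi=\chi_\Omega$, where $\Omega$ consists of nine squares of side $1/3$ centered at $\frac13(k+3l,\,3k+l)$, $k,l\in\{-1,0,1\}$. Modulo $\Z^2$ the centers are $\frac13(k,l)$, so $\Omega$ tiles the plane and $PW(\Omega)=V_2(\phi)$. The projections of the squares are disjoint, and Theorem \ref{thm:stair} applies to $3\Omega$ with $n=9$.

Let $r_m=F_{2m}/F_{2m+2}$, where $F_0=0$, $F_1=1$, $F_2=1,\ldots$ are the Fibonacci numbers. Then $r_0=0$ and $r_{m+1}=1/(3-r_m)$. After division by $3$, the map \eqref{eq:map} becomes two steps of this recursion. Consequently, $(a,b)\in\Reg(\Omega)$ exactly when $1/b\le s\le a$ for some $s$ in
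\begin{multline*}
\Big\{\frac13,\frac38,\frac8{21},\frac{21}{55},\ldots\Big\}\cup\Big[\frac{3-\sqrt5}2,\frac{3+\sqrt5}2\Big]\\
\cup\Big\{\ldots,\frac{55}{21},\frac{21}8,\frac83,3\Big\}.
\end{multline*}

For instance, take $\mathbf P=(5,11)$, $K_1M_1=14$, and $K_2M_2=4$. There are $56$ channels for $55$ polyphase components, and all three inequalities in \eqref{eq:three} are strict. However, $[1/b,a]=[11/4,14/5]$ lies in the gap $(8/3,3)$. No choice of shifts and derivative orders is stable, and neither is any irregular Cartesian grid with these rates.
\end{example}

\begin{example}[\textbf{A sheared sinc generator}]
Let $\phi(x,y)=\sinc(x+y)\sinc(2x+3y)$. Its spectrum is a parallelogram with edges $(1,1)$ and $(2,3)$, which tiles by $\Z^2$. By Theorem \ref{thm:par}, the rate region of $V_2(\phi)$ is given by $a\ge1/3$, $b\ge1/2$, and $ab\ge1$. Cartesian grids approach the critical rate along the entire arc $ab=1$, $1/3\le a\le2$.
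\end{example}

\begin{example}[\textbf{Equal derivative orders can fail}]
The parallelogram with edges $(1,0)$ and $(9,9)$ has $(3,3)$ in its rate region. Nevertheless, the grid $P\Z\times P\Z$ with orders $0,\ldots,M-1$ on both axes is unstable whenever $M/P\le9/2$. All its samples of
$$g(x,y)\sin^{2M-1}\big(\pi(x+y)/P\big)$$
vanish. The spectrum of the sine power lies on a diagonal segment of horizontal extent $(2M-1)/P<9$. The product therefore belongs to $PW(\Omega)$ for a suitable narrowband $g\ne0$. The successive choice of orders in \eqref{eq:orders} avoids this obstruction.
\end{example}

\begin{example}[\textbf{A hexagon}]
Theorem \ref{thm:par} does not extend to all convex bodies. Let
$$\Omega=\{(\xi,\eta)\in[0,10]^2:|\xi-\eta|\le4\}.$$
Here $w_1=w_2=8$ and $|\Omega|=64$, so $(8,8)$ satisfies \eqref{eq:three}. We exclude this point by a count of the type used for tensor codes \cite{Gopalan}.

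Take a box spectrum $\Omega'\subset\Omega$, subdivided at $\xi=7$ and $\eta=3$, and a configuration of rate $(a,b)$ with $a,b\ge8$. Tensor each $U_i$ and its subspaces with a space of large dimension, and then shrink the subspaces. In this way the ratios $\dim U_{i,n}/\dim U_i$ can be made arbitrarily close to their lower bounds in \eqref{eq:config}. Let $U'$ be the sum of the $U_{1,n}$ over $\xi<7$, and let $U''$ be the sum of the $U_{2,n}$ over $\eta\ge3$. Every box lies in one of these half-planes, so all the tensor products lie in $U'\otimes U_2+U_1\otimes U''$. Hence
$$\frac{|\Omega'|}{ab}\le1-\Big(1-\frac7a\Big)\Big(1-\frac7b\Big).$$
By Remark \ref{rem:convex}, every $(a,b)\in\Reg(\Omega)$ satisfies $a+b\ge113/7>16$.
\end{example}

\section{Conclusion}
For box spectra and convex bodies, the per-axis rates of stable Cartesian sampling are governed by the independence of tensor products of subspaces. Irregular nodes and derivative channels do not enlarge the region obtained from periodic function values, but with suitable derivative orders every choice of distinct shifts is stable. In the plane, the region is given by Horn's inequalities for monotone stacks of rows, by three elementary bounds for parallelograms, and by the scalar sums of projections for equal squares with disjoint projections.

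We do not decide which boundary rates are attained exactly, and the proofs give no useful estimate of the stability constant near the boundary. The sinc-Gaussian and hypergeometric generators of \cite{GMS} are not bandlimited, and their rate regions are not covered by our results.

\begin{thebibliography}{99}
\bibitem{Landau} H. J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol. 117, pp. 37--52, 1967.

\bibitem{VB} R. Venkataramani and Y. Bresler, ``Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, pp. 2173--2183, 2000.

\bibitem{MM} B. Matei and Y. Meyer, ``Simple quasicrystals are sets of stable sampling,'' \emph{Complex Var. Elliptic Equ.}, vol. 55, pp. 947--964, 2010.

\bibitem{KN} G. Kozma and S. Nitzan, ``Combining Riesz bases in $\R^d$,'' \emph{Rev. Mat. Iberoam.}, vol. 32, pp. 1393--1406, 2016.

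\bibitem{Papoulis} A. Papoulis, ``Generalized sampling expansion,'' \emph{IEEE Trans. Circuits Syst.}, vol. 24, pp. 652--654, 1977.

\bibitem{GP} A. G. Garc\'ia and G. P\'erez-Villal\'on, ``Multivariate generalized sampling in shift-invariant spaces and its approximation properties,'' \emph{J. Math. Anal. Appl.}, vol. 355, pp. 397--413, 2009.

\bibitem{GRS} K. Gr\"ochenig, J. L. Romero, and J. St\"ockler, ``Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames,'' \emph{Constr. Approx.}, vol. 51, pp. 1--25, 2020.

\bibitem{AGH} B. Adcock, M. Gataric, and A. C. Hansen, ``Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements,'' \emph{J. Fourier Anal. Appl.}, vol. 23, pp. 1311--1347, 2017.

\bibitem{LV} Y.-P. Lin and P. P. Vaidyanathan, ``Nonseparable sampling theorems for two-dimensional signals,'' in \emph{Proc. IEEE ICASSP}, 1996.

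\bibitem{PN} M. A. Prelee and D. L. Neuhoff, ``Multidimensional Manhattan sampling and reconstruction,'' arXiv:1502.01694, 2015.

\bibitem{RUZ} J. L. Romero, A. Ulanovskii, and I. Zlotnikov, ``Sampling in the shift-invariant space generated by the bivariate Gaussian function,'' arXiv:2306.13619, 2023.

\bibitem{GMS} R. Ghosh, S. Mulleti, and C. S. Seelamantula, ``Multichannel sampling and reconstruction in multidimensional shift-invariant spaces,'' arXiv:2610.36142, 2026.

\bibitem{Gopalan} P. Gopalan, G. Hu, S. Kopparty, S. Saraf, C. Wang, and S. Yekhanin, ``Maximally recoverable codes for grid-like topologies,'' in \emph{Proc. ACM-SIAM SODA}, 2017.

\bibitem{BDGGL} J. Brakensiek, M. Dhar, J. Gao, S. Gopi, and M. Larson, ``Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes,'' arXiv:2405.00778, 2024.

\bibitem{BCDZ} J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, ``From random to explicit via subspace designs with applications to local properties and matroids,'' arXiv:2510.13777, 2025.

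\bibitem{GK} V. Guruswami and S. Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, vol. 36, pp. 161--185, 2016.

\bibitem{Shid} A. B. Shidlovskii, \emph{Transcendental Numbers}. Berlin: de Gruyter, 1989.

\bibitem{Klyachko} A. A. Klyachko, ``Stable bundles, representation theory and Hermitian operators,'' \emph{Selecta Math.}, vol. 4, pp. 419--445, 1998.

\bibitem{KT} A. Knutson and T. Tao, ``The honeycomb model of $GL_n(\C)$ tensor products I: Proof of the saturation conjecture,'' \emph{J. Amer. Math. Soc.}, vol. 12, pp. 1055--1090, 1999.

\bibitem{DW} H. Derksen and J. Weyman, ``Semi-invariants of quivers and saturation for Littlewood--Richardson coefficients,'' \emph{J. Amer. Math. Soc.}, vol. 13, pp. 467--479, 2000.

\bibitem{Belkale} P. Belkale, ``Geometric proofs of Horn and saturation conjectures,'' \emph{J. Algebraic Geom.}, vol. 15, pp. 133--173, 2006.

\bibitem{Fulton} W. Fulton, ``Eigenvalues of majorized Hermitian matrices and Littlewood--Richardson coefficients,'' \emph{Linear Algebra Appl.}, vol. 319, pp. 23--36, 2000.

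\bibitem{King} A. D. King, ``Moduli of representations of finite dimensional algebras,'' \emph{Quart. J. Math.}, vol. 45, pp. 515--530, 1994.

\bibitem{Hu} Y. Hu, ``Stable configurations of linear subspaces and quotient coherent sheaves,'' \emph{Pure Appl. Math. Q.}, vol. 1, pp. 127--164, 2005.

\bibitem{KRS} S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, ``On sums of projections,'' \emph{Funct. Anal. Appl.}, vol. 36, pp. 182--195, 2002.

\bibitem{KRS2} S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, ``Decomposition of a scalar matrix into a sum of orthogonal projections,'' \emph{Linear Algebra Appl.}, vol. 370, pp. 217--225, 2003.

\bibitem{FultonSurvey} W. Fulton, ``Eigenvalues, invariant factors, highest weights, and Schubert calculus,'' \emph{Bull. Amer. Math. Soc.}, vol. 37, pp. 209--249, 2000.
\end{thebibliography}

\end{document}
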